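# On exact formulas for convex integrands on nonseparable Banach spaces

Claude

*Autonomous unpublished manuscript*

## Introduction.

Let $(\Omega,\mu)$ be a complete probability space and $X$ a real Banach space. Let $f(x,t)$ be convex in $x\in X$ and measurable in $t\in\Omega$, and put $F(x)=\int_\Omega f(x,t)\,d\mu(t)$. For $X=\mathbf R^d$, Komuro ([9], Theorems 2.1 and 2.11) proved

$$\partial F(a)=\int_\Omega\partial f(a,t)\,d\mu(t),\tag{I}$$

$$F^*(\xi)=\min\Big\{\int_\Omega f^*(\zeta(t),t)\,d\mu(t)\ \Big|\ \int_\Omega\zeta\,d\mu=\xi\Big\}\tag{II}$$

under his condition (A), which says that $F$ and almost all $f(\cdot,t)$ have effective domains with the same closure. The purpose of this paper is to extend these formulas to nonseparable spaces and to find where the extension stops.

In separable spaces, formulas of this kind are classical under continuity assumptions ([7], [11], [12]). Correa, Hantoute and Pérez-Aros give an exact formula in Suslin spaces ([4], Theorem 2). Without separability, the usual arguments give the subgradient inequality at each $x$ only outside a null set depending on $x$. They produce the *almost selectors* of Cascales, Kadets and Rodríguez [3]. For true selectors and general measures, the results known to me contain either a closure or an additional regularity assumption in $t$.

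- The Pettis integral of a multifunction with weakly compact convex values is the closure of the set of integrals of its selectors [2].
- In Asplund spaces, under continuity assumptions, $\partial F(a)$ is the weak\* closure of the right side of (I) plus a normal cone ([4], Theorem 1).
- In Asplund spaces the closure is unnecessary for Lusin integrands with a local summable bound ([5], Theorem 6.9).

In Chapter 1 we show that every almost selector is equivalent to a true selector, provided that $X$ satisfies a condition (H). This condition holds in reflexive spaces, in all subspaces of weakly compactly generated spaces, and in all spaces of density at most $\aleph_1$.

In Chapter 2 we assume (H), and that almost all $f(\cdot,t)$ are continuous at one algebraic interior point of the domain of $F$. We prove exact formulas for $F^*$, $\partial F$ and $\partial_\varepsilon F$, which reduce to (I) and (II) under (A). No closure is taken, and neither joint measurability nor lower-semicontinuity is assumed. Komuro's theorems are the finite dimensional case.

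Chapter 3 contains converses. Suppose that $X$ has a Markushevich basis. Then (I) holds for the above integrands with (A), over all $\mu$ with separable $L^1(\mu)$, if and only if each element of $X^*$ is nonzero on at most $\aleph_1$ basis vectors. In particular, (I) fails on the Asplund space $C[0,\omega_2]$, so the closure in [4] cannot be removed in general. If $X$ contains $\ell^1(\omega_2)$, the right side of (I) can even be empty for a Lipschitz integrand. On $\ell^\infty$, the validity of (I) over all complete probability spaces is equivalent to the continuum hypothesis. We do not obtain a necessary and sufficient condition covering every Banach space.

## Chapter 1. Selectors of sublinear integrands.

DEFINITIONS. All probability spaces are complete. We write $L^0$ for the space of classes of real measurable functions on $\Omega$. It is an order complete vector lattice, so the Hahn–Banach–Kantorovich theorem applies: a linear map from a subspace of $X$ to $L^0$, dominated by a sublinear map $X\to L^0$, has a dominated linear extension to $X$. We also use the fact that an essential supremum or infimum is that of a countable subfamily.

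For $\Gamma\subset X$ and a linear map $T$ on $X$, put $\operatorname{supp}T=\{\gamma\in\Gamma\mid T\gamma\ne0\}$. We say that $(X,\mu)$ satisfies *the condition* (H) if the following holds.

(H) *There is a set $\Gamma\subset X$ with dense linear span such that $|\operatorname{supp}T|\le\aleph_1$ for every bounded linear operator $T:X\to L^\infty(\mu)$.*

A *sublinear integrand* is a function $p:X\times\Omega\to\mathbf R$ such that every $p(\cdot,t)$ is continuous and sublinear and every $p(x,\cdot)$ is measurable. Put

$$K(t)=\{z\in X^*\mid z\le p(\cdot,t)\},$$

$$\mathcal T(p)=\{T:X\to L^0\text{ linear}\mid Tx\le p(x,\cdot)\text{ a. e., for each }x\in X\}.$$

Each $K(t)$ is nonempty and weak\* compact. A map $\zeta:\Omega\to X^*$ *realizes* $T\in\mathcal T(p)$ if $\zeta(t)\in K(t)$ for every $t$, and $\langle\zeta(\cdot),x\rangle=Tx$ a. e. for each $x$. The functions $\langle\zeta(\cdot),x\rangle$ are then measurable, since $\mu$ is complete.

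### § 1.1

**THEOREM 1.1.** *Suppose that $(X,\mu)$ satisfies* (H), *and let $p$ be a sublinear integrand. Then every $T\in\mathcal T(p)$ is realized.*

**REMARK.** Reducing a multifunction to one that is scalarly single valued is an idea used in [2] and [3] to find some measurable selector. Here the selector has to represent a prescribed operator. The use of an $\omega_1$-chain in Lemma 1.3 is a classical device of Sierpiński.

Let $k$ be the essential supremum of $\{p(x,\cdot)\mid\|x\|\le1\}$. It is finite, because it is a countable supremum and each $p(\cdot,t)$ is continuous. For $T\in\mathcal T(p)$ we have

$$|Tx|\le k\|x\|\quad\text{a. e.}\tag{1, 1}$$

Thus $T$ is determined by its values on $\Gamma$. Applying (H) to $T/(1+k)$ gives $|\operatorname{supp}T|\le\aleph_1$.

Call $U\in\mathcal T(p)$ *rigid* if there is a set $S\subset\Gamma$ with $|S|\le\aleph_1$ such that no other member of $\mathcal T(p)$ agrees with $U$ on $S$. The proof rests on two lemmas about such operators.

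**LEMMA 1.2.** *Assume* (H). *Let $T\in\mathcal T(p)$ and $S\subset\Gamma$, with $|S|\le\aleph_1$. Then some rigid $U\in\mathcal T(p)$ agrees with $T$ on $S$.*

PROOF. Suppose not. For $\alpha<\omega_2$ we construct $U_\alpha\in\mathcal T(p)$ and increasing sets $S_\alpha\subset\Gamma$ such that

$$|S_\alpha|\le\aleph_1,\qquad\operatorname{supp}U_\alpha\subset S_\alpha,\qquad U_\beta=U_\alpha\text{ on }S_\alpha\quad(\alpha<\beta).$$

Start with $U_0=T$ and $S_0=S\cup\operatorname{supp}T$.

Since $U_\alpha$ is not rigid, there is $U_{\alpha+1}\ne U_\alpha$ in $\mathcal T(p)$ which agrees with it on $S_\alpha$. The two differ at some $\gamma_\alpha\in\Gamma\setminus S_\alpha$. As $U_\alpha\gamma_\alpha=0$, we have $U_{\alpha+1}\gamma_\alpha\ne0$. Put $S_{\alpha+1}=S_\alpha\cup\operatorname{supp}U_{\alpha+1}$.

At a limit ordinal $\lambda$, the earlier operators define a linear map on the span of $\bigcup_{\alpha<\lambda}S_\alpha$, dominated by $p$. Extend it to $U_\lambda\in\mathcal T(p)$, and put $S_\lambda=\operatorname{supp}U_\lambda\cup\bigcup_{\alpha<\lambda}S_\alpha$.

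The same extension is possible for $\lambda=\omega_2$. It yields a member of $\mathcal T(p)$ whose support contains the $\aleph_2$ distinct points $\gamma_\alpha$. This is a contradiction.

**LEMMA 1.3.** *Every rigid $U\in\mathcal T(p)$ is realized.*

PROOF. Let $Z$ be the linear span of a set $S$ as in the definition of rigidity. Put

$$u(x)=\operatorname*{ess\,inf}_{y\in Z}\big(p(x+y,\cdot)-Uy\big).$$

Then $Ux\le u(x)\le p(x,\cdot)$, the map $u:X\to L^0$ is sublinear, and $u=U$ on $Z$. Given $x$, there is a linear $V\le u$ with $Vx=u(x)$. This $V$ belongs to $\mathcal T(p)$ and agrees with $U$ on $Z$, so $V=U$. Hence

$$u(x)=Ux\qquad(x\in X).\tag{1, 2}$$

Choose representatives for the values of $U$ on a Hamel basis of $Z$. They define, for every $t$, a linear functional $\ell_t$ on $Z$ such that $t\mapsto\ell_t(y)$ represents $Uy$.

Write $Z$ as an increasing union of subspaces $Z_\alpha$ $(\alpha<\omega_1)$ of at most countable dimension, with $Z_0=\{0\}$. Let $N_\alpha$ be the set of $t$ for which $\ell_t\le p(\cdot,t)$ fails somewhere on $Z_\alpha$. This inequality need only be tested on rational combinations of a basis of $Z_\alpha$, so $N_\alpha$ is a null set.

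For each $t$, the set

$$Z(t)=\bigcup\{Z_\alpha\mid t\notin N_\alpha\}$$

is a subspace on which $\ell_t\le p(\cdot,t)$. By the Hahn–Banach theorem, some $\zeta(t)\in K(t)$ agrees with $\ell_t$ on $Z(t)$.

Fix $x\in X$. By (1, 2), there are $y_n\in Z$ with $Ux=\inf_n(p(x+y_n,\cdot)-Uy_n)$. They all lie in one $Z_\alpha$. For $t\notin N_\alpha$ and every $n$,

$$\langle\zeta(t),x\rangle\le p(x+y_n,t)-\ell_t(y_n).$$

Thus $\langle\zeta(\cdot),x\rangle\le Ux$ a. e. The same argument for $-x$ gives equality.

PROOF of THEOREM 1.1. Put $S_0=\operatorname{supp}T$. By Lemma 1.2, choose successively a rigid $U_n$ which agrees with $T$ on $S_{n-1}$, and put $S_n=S_{n-1}\cup\operatorname{supp}U_n$.

If $\gamma\in\bigcup_nS_n$, then $U_n\gamma=T\gamma$ for all large $n$. For any other $\gamma\in\Gamma$, we have $U_n\gamma=0=T\gamma$ for every $n$.

By Lemma 1.3, some $\zeta_n$ realizes $U_n$. For each $t$, let $\zeta(t)\in K(t)$ be any weak\* cluster point of $\{\zeta_n(t)\}$. For fixed $\gamma\in\Gamma$ and almost every $t$, the sequence $\langle\zeta_n(t),\gamma\rangle$ is eventually equal to $(T\gamma)(t)$. Hence $\langle\zeta(\cdot),x\rangle=Tx$ a. e. for each $x$ in the span of $\Gamma$. Every $x\in X$ is the limit of a sequence from this span, and (1, 1) extends the equality to $x$.

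### § 1.2

We now list spaces to which the theorem applies. Recall that $X$ is *weakly Lindelöf determined* if there is a set $\Gamma\subset X$ with dense span on which every $z\in X^*$ has countable support.

**PROPOSITION 1.4.** *The condition* (H) *holds in each of the following cases.*

(i) *The density of $X$ is at most $\aleph_1$.*

(ii) *$X$ is weakly Lindelöf determined, and every Radon probability on the weak\* compact unit ball of $X^*$ has separable support.*

(iii) *$L^1(\mu)$ is separable, and there is a set $\Gamma$ with dense span such that $|\operatorname{supp}z|\le\aleph_1$ for every $z\in X^*$.*

(iv) *$X$ is the closed span of at most $\aleph_1$ closed subspaces satisfying* (H).

**REMARK.** Every closed subspace of a weakly compactly generated space satisfies (ii). Indeed, such a space is weakly Lindelöf determined, its dual ball is an Eberlein compact, and Radon measures on Eberlein compacta have metrizable support (see [1], [6]). This covers reflexive spaces, $c_0(I)$, and $L^1(\nu)$ for finite $\nu$, with no restriction on the density. When $L^1(\mu)$ is separable, (iii) covers all weakly Lindelöf determined spaces.

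PROOF. For (i), take a dense set of cardinality at most $\aleph_1$. For (iv), take the union of the given sets $\Gamma$.

For (ii), let $\|T\|\le1$. Identify $L^\infty(\mu)$ with $C(L)$, where $L$ is compact and $\mu$ induces a Radon probability with full support. The map sending $s\in L$ to the functional $x\mapsto(Tx)(s)$ is weak\* continuous. Its range is the support of the image measure, so it has a dense sequence $\{z_j\}$. Then $\operatorname{supp}T=\bigcup_j\operatorname{supp}z_j$ is countable.

For (iii), let $\{\varphi_j\}$ be dense in $L^1(\mu)$. Then $\operatorname{supp}T$ is the union of the supports of the functionals $x\mapsto\int\varphi_j\,Tx\,d\mu$.

## Chapter 2. Exact formulas for convex integrands.

DEFINITIONS. Following [9], we call $f:X\times\Omega\to\mathbf R\cup\{+\infty\}$ a *convex integrand* when all $f(\cdot,t)$ are proper convex and all $f(x,\cdot)$ are measurable. Let $D$ be the set of $x$ for which $f(x,\cdot)$ is summable. Our standing assumption is the following.

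(Q) *There is an algebraic interior point $x_0$ of $D$ at which almost every $f(\cdot,t)$ is continuous.*

Given $x$, the point $x_0$ lies strictly between $x$ and a point of $D$, so $f(x,\cdot)$ has a summable minorant. Hence $F$ is a proper convex function with effective domain $D$. Komuro's condition is

(A) *The effective domain of $f(\cdot,t)$ has closure $\overline D$ for almost every $t$.*

A map $\zeta:\Omega\to X^*$ is *weak\* summable* if $\langle\zeta(\cdot),x\rangle$ is summable for every $x$. By the closed graph theorem, it has a Gelfand integral $\int\zeta\,d\mu\in X^*$. The integral of a multifunction $G$ is the set of integrals of weak\* summable $\zeta$ with $\zeta(t)\in G(t)$ a. e.

We write $\sigma_D(\eta)=\sup_{x\in D}\langle\eta,x\rangle$, and for $a\in D$,

$$N_D^\varepsilon(a)=\{\eta\in X^*\mid\sigma_D(\eta)\le\langle\eta,a\rangle+\varepsilon\},\qquad N_D(a)=N_D^0(a).$$

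The integral of $f^*(\zeta(t),t)$ means the upper integral if this function is not measurable.

### § 2.1

**THEOREM 2.1.** *Suppose that $(X,\mu)$ satisfies* (H), *and let $f$ be a convex integrand with* (Q). *For every $\xi\in X^*$,*

$$F^*(\xi)=\min_\zeta\Big\{\int_\Omega f^*(\zeta(t),t)\,d\mu(t)+\sigma_D\Big(\xi-\int_\Omega\zeta\,d\mu\Big)\Big\},\tag{2, 1}$$

*where $\zeta$ ranges over the weak\* summable maps. For $a\in D$ and $\varepsilon\ge0$,*

$$\partial_\varepsilon F(a)=\bigcup\Big(\int_\Omega\partial_{e(t)}f(a,t)\,d\mu(t)+N_D^\delta(a)\Big),\tag{2, 2}$$

*where the union is over summable $e\ge0$ and numbers $\delta\ge0$ with $\int e\,d\mu+\delta\le\varepsilon$. In particular,*

$$\partial F(a)=\int_\Omega\partial f(a,t)\,d\mu(t)+N_D(a).$$

*If* (A) *also holds, then* (I) *and* (II) *hold, and the term $N_D^\delta(a)$ can be omitted from* (2, 2).

**REMARK.** Let $X=\mathbf R^d$ and assume only (A). After a translation, the affine hull of $D$ is a subspace, and (Q) holds in this subspace at any relative interior point of $D$. Apply the theorem there, and add to $\zeta$ the component of $\xi$ orthogonal to the subspace. This gives Theorems 2.1, 2.11 and 2.13 of [9]. Completeness of $\mu$ is immaterial in this case, since $\zeta$ can be changed on one null set.

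We first obtain an operator in place of $\zeta$. This step is the argument of Rockafellar [11] and Ioffe and Levin [7], carried out on simple functions. It uses the Yosida–Hewitt theorem [14]: a bounded finitely additive measure vanishing on $\mu$-null sets is uniquely the sum of a measure with a summable density and a part concentrated on sets of arbitrarily small $\mu$-measure.

**LEMMA 2.2.** *Assume* (Q) *with $x_0=0$, and let $m=F^*(\xi)<\infty$. There is a linear map $T:X\to L^1(\mu)$ such that*

$$c=\operatorname*{ess\,sup}_{y\in X}\big(Ty-f(y,\cdot)\big)$$

*is summable and*

$$\int_\Omega c\,d\mu+\langle\xi,x\rangle-\int_\Omega Tx\,d\mu\le m\qquad(x\in D).\tag{2, 3}$$

PROOF. On the space of classes of simple functions $u:\Omega\to X$, put $I(u)=\int f(u(t),t)\,d\mu(t)$. This function is convex, $0$ is an algebraic interior point of its domain, and $\xi\le I+m$ on the constants. Hence

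$$u\mapsto\inf_{\lambda>0}\frac{I(\lambda u)+m}{\lambda}$$

is finite and sublinear, and dominates $\xi$ on the constants. So $\xi$ has a linear extension $L\le I+m$.

For $x\in X$, the finitely additive measure $E\mapsto L(x1_E)$ is bounded, because $0$ and $\pm\lambda x$ belong to $D$ for small $\lambda>0$. Write its Yosida–Hewitt decomposition as

$$L(x1_E)=\int_ETx\,d\mu+s_x(E).$$

Then $T$ is linear, and $s_x(\Omega)=\langle\xi,x\rangle-\int Tx\,d\mu$.

Let $x\in D$ and $y_1=0,y_2,\dots,y_n\in X$. The function $b=\max_i(Ty_i-f(y_i,\cdot))$ is summable. Choose a simple function $u$ whose value at each point is a maximizing $y_i$. Choose sets $G_j$ with $\mu(G_j)\to0$, on each of which $s_x,s_{y_1},\dots,s_{y_n}$ are concentrated. Apply $L\le I+m$ to the function equal to $x$ on $G_j$ and to $u$ elsewhere. This gives

$$\int_{\Omega\setminus G_j}b\,d\mu+\int_{G_j}\big(Tx-f(x,\cdot)\big)\,d\mu+s_x(\Omega)\le m.$$

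In the limit, $\int b\,d\mu+s_x(\Omega)\le m$. Since $c$ is the limit of an increasing sequence of such functions $b$, the lemma follows by monotone convergence.

PROOF of THEOREM 2.1. The assertions are invariant under translation, so let $x_0=0$. Integrating the Fenchel inequality shows that $F^*(\xi)$ is at most the expression in braces in (2, 1), for every $\zeta$. It remains to find a $\zeta$ giving equality when $F^*(\xi)<\infty$.

Take $T$ and $c$ from Lemma 2.2. Outside a null set, $f(\cdot,t)$ is finite and continuous at $0$, and $0\le f(0,t)+c(t)<\infty$. For these $t$ define

$$p(x,t)=\inf_{\lambda>0}\frac{f(\lambda x,t)+c(t)}{\lambda},$$

and put $p=0$ for the other $t$.

The function $p(\cdot,t)$ is finite, sublinear and bounded above near $0$, hence continuous. A convex function on an interval is continuous in the interior, and its value at an endpoint is at least its limit there. So the infimum can be restricted to rational $\lambda$. It follows that $p$ is a sublinear integrand and that $T\in\mathcal T(p)$.

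By Theorem 1.1, some $\zeta$ realizes $T$. It is weak\* summable. For almost every $t$, we have

$$\langle\zeta(t),x\rangle\le p(x,t)\le f(x,t)+c(t)\qquad\text{for all }x\in X,$$

that is, $f^*(\zeta(t),t)\le c(t)$. The reverse inequality holds a. e., because $c$ is the supremum of countably many functions $\langle\zeta(\cdot),y\rangle-f(y,\cdot)$. Thus $f^*(\zeta(\cdot),\cdot)=c$ is summable, and (2, 3) proves (2, 1).

Now let $\xi\in\partial_\varepsilon F(a)$, and take this $\zeta$. Put

$$\eta=\xi-\int\zeta\,d\mu,\qquad e(t)=f(a,t)+c(t)-\langle\zeta(t),a\rangle,\qquad\delta=\sigma_D(\eta)-\langle\eta,a\rangle.$$

Then $e\ge0$ a. e., $\delta\ge0$, $\zeta(t)\in\partial_{e(t)}f(a,t)$ a. e., and $\eta\in N_D^\delta(a)$. Moreover,

$$\int e\,d\mu+\delta=F(a)+F^*(\xi)-\langle\xi,a\rangle\le\varepsilon.$$

This proves one inclusion in (2, 2). The other follows by integration.

Finally, (A) implies that for almost every $t$,

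$$f^*(\zeta(t)+\eta,t)\le f^*(\zeta(t),t)+\sigma_D(\eta),\qquad\text{where }\eta=\xi-\int\zeta\,d\mu.$$

Replacing $\zeta$ by $\zeta+\eta$, and $e$ by $e+\delta$, gives the last assertions.

## Chapter 3. Spaces in which the formulas fail.

DEFINITIONS. We say that (I) is *valid for* $(X,\mu)$ if it holds for all convex integrands with (A) and (Q), at all $a\in D$.

We will use the following probability spaces. Let $\mathcal J$ be a $\sigma$-ideal on a set $\Theta$, with $\Theta\notin\mathcal J$, and put $\Omega=\Theta\times[0,1]$. Call a set null if it is contained in

$$(J\times[0,1])\cup(\Theta\times N)$$

for some $J\in\mathcal J$ and some Lebesgue null set $N$. Call a set measurable if it differs by a null set from $\Theta\times E$, with $E$ Lebesgue measurable, and give it the Lebesgue measure of $E$.

This defines a complete atomless probability space, denoted by $\Omega(\mathcal J)$. Each measurable function on it agrees, outside a null set, with a measurable function of the second variable. In particular its $L^1$ space is separable.

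### § 3.1

For $\Gamma\subset X$, let $E(\Gamma)$ be the subspace $\{z\in X^*\mid|\operatorname{supp}z|\le\aleph_1\}$.

**THEOREM 3.1.** *Suppose that $E(\Gamma)$ is not weak\* closed for some $\Gamma\subset X$. Then there is a sublinear integrand $f$ over a space $\Omega(\mathcal J)$, Lipschitz in $x$ uniformly in $t$, such that*

$$\partial F(0)\ne\int_\Omega\partial f(0,t)\,d\mu(t).$$

We need a lemma on joining functionals given on several subspaces. Its proof uses Fodor's theorem ([8], Chapter 8): a regressive function on a stationary subset of $\omega_2$ is constant on a stationary set.

**LEMMA 3.2.** *Let $Y_\alpha$ $(\alpha<\omega_2)$ be separable subspaces of $X$. There are a separable subspace $R$ and a set $\Lambda\subset\omega_2$ of cardinality $\aleph_2$ with the following property. Suppose that $\alpha_1<\dots<\alpha_n$ belong to $\Lambda$, and that $z_1,\dots,z_n$ in the unit ball of $X^*$ agree on $R$. Then there is $z\in X^*$ such that*

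$$\|z\|\le2^n-1,\qquad z=z_i\text{ on }Y_{\alpha_i}+R\quad(i=1,\dots,n).$$

PROOF. Let $Z_\alpha$ be the closed span of $\bigcup_{\beta<\alpha}Y_\beta$. By approximating a countable dense subset of $Y_\alpha$, choose a separable subspace $R_\alpha\subset Z_\alpha$ such that

$$\operatorname{dist}(y,R_\alpha)=\operatorname{dist}(y,Z_\alpha)\qquad(y\in Y_\alpha).$$

The ordinals of cofinality $\omega_1$ form a stationary subset of $\omega_2$. For each such $\alpha$, we have $R_\alpha\subset Z_\beta$ for some $\beta<\alpha$. By Fodor's theorem, one $\beta$ serves for $\aleph_2$ ordinals $\alpha$.

The space $Z_\beta$ is an increasing union of an $\omega_1$-chain of closed separable subspaces, and each of these $R_\alpha$ lies in a member of the chain. So one member $R$ satisfies $R_\alpha\subset R\subset Z_\alpha$ for all $\alpha$ in a set $\Lambda$ of cardinality $\aleph_2$. Consequently

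$$\operatorname{dist}(w,R)=\operatorname{dist}(w,Z_\alpha)\qquad(\alpha\in\Lambda,\ w\in Y_\alpha+R).\tag{3, 1}$$

We now use induction on $n$. For $n=1$, take $z=z_1$. Let $z'$ be a solution for the first $n-1$ functionals. The functional $z_n-z'$ vanishes on $R$ and has norm at most $2^{n-1}$. By (3, 1), it is dominated on $Y_{\alpha_n}+R$ by the seminorm $2^{n-1}\operatorname{dist}(\cdot,Z_{\alpha_n})$. Extend its restriction to a functional $d$ on $X$ with the same bound. Then $\|d\|\le2^{n-1}$, and $d$ vanishes on $Y_{\alpha_i}+R\subset Z_{\alpha_n}$ for $i<n$. Thus $z=z'+d$ is a solution.

PROOF of THEOREM 3.1. By the Banach–Dieudonné theorem, a subspace of $X^*$ is weak\* closed if its unit ball is. Hence the weak\* closure $K$ of the unit ball of $E(\Gamma)$ contains a point $\xi\notin E(\Gamma)$. (For countable supports, this step is familiar from the theory of Markushevich bases; cf. [13].) There are an integer $n$ and distinct nonzero $\gamma_\alpha\in\Gamma$ such that

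$$|\langle\xi,x_\alpha\rangle|>\frac1n,\qquad\text{where }x_\alpha=\frac{\gamma_\alpha}{\|\gamma_\alpha\|}\quad(\alpha<\omega_2).\tag{3, 2}$$

Let $\Theta$ be the set of nonempty weak\* compact convex subsets of the ball of radius $2^n$ in $X^*$. Write $\theta|_Y$ for the set of restrictions to $Y$ of the members of $\theta$. For a separable subspace $Y\subset X$, put

$$J_Y=\{\theta\in\Theta\mid\theta|_Y\ne K|_Y\}.$$

These sets increase with $Y$, and none contains the element $K$. Their subsets therefore form a $\sigma$-ideal $\mathcal J$ with $\Theta\notin\mathcal J$. Over $\Omega(\mathcal J)$ define

$$f(x,(\theta,s))=\max_{z\in\theta}\langle z,x\rangle.$$

For each $x$, this function equals $\max_{z\in K}\langle z,x\rangle$ a. e. So $f$ is a uniformly Lipschitz sublinear integrand, with $\partial F(0)=K$ and $\partial f(0,(\theta,s))=\theta$.

Suppose that $\xi$ is the integral of a selector $\zeta$. For each $\alpha$, there are then a separable subspace $Y_\alpha\ni x_\alpha$ and $g_\alpha\in L^1[0,1]$ with $\int_0^1g_\alpha=\langle\xi,x_\alpha\rangle$, such that

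$$\theta|_{Y_\alpha}=K|_{Y_\alpha}\ \Longrightarrow\ \zeta(\theta,s)\in\theta\ \text{ and }\ \langle\zeta(\theta,s),x_\alpha\rangle=g_\alpha(s)\ \text{ for a. e. }s.\tag{3, 3}$$

Take $R$ and $\Lambda$ from Lemma 3.2. The set $K|_R$ is weak\* compact and metrizable. Choose a countable subset of the unit ball of $E(\Gamma)$ whose restrictions are dense in $K|_R$, and let $K_0\subset K$ be its weak\* closure. Then $K_0|_R=K|_R$, and $K_0$ annihilates all but at most $\aleph_1$ of the $\gamma_\alpha$. So we can choose $\alpha_1<\dots<\alpha_n$ in $\Lambda$ such that $K_0$ annihilates every $x_{\alpha_i}$.

Let $\theta$ be the weak\* compact convex set of all $z\in X^*$ satisfying

$$\|z\|\le2^n,\qquad z|_{Y_{\alpha_i}}\in K|_{Y_{\alpha_i}}\quad(i=1,\dots,n),\qquad\sum_{i=1}^n|\langle z,x_{\alpha_i}\rangle|\le1.$$

Fix $i$ and $v\in K$, and choose $v_0\in K_0$ which agrees with $v$ on $R$. Apply Lemma 3.2 with $z_i=v$ and $z_j=v_0$ for $j\ne i$. The resulting $z$ belongs to $\theta$ and agrees with $v$ on $Y_{\alpha_i}$. Hence $\theta\in\Theta$, and $\theta|_{Y_{\alpha_i}}=K|_{Y_{\alpha_i}}$ for every $i$.

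By (3, 3), $\sum_i|g_{\alpha_i}(s)|\le1$ for almost every $s$. Integration gives $\sum_i|\langle\xi,x_{\alpha_i}\rangle|\le1$, which contradicts (3, 2).

### § 3.2

In the next theorem, taking a closure in (I) would not help. The choice of $\alpha$ and $\beta$ in its proof is the free pair argument of Kuratowski and Sierpiński (see [10]).

**THEOREM 3.3.** *Suppose that $X$ contains an isomorphic copy of $\ell^1(\omega_2)$. Then there is a uniformly Lipschitz sublinear integrand $f$ over a space $\Omega(\mathcal J)$ such that no weak\* measurable $\zeta$ satisfies $\zeta(t)\in\partial f(0,t)$ a. e.*

PROOF. Let $e_{\alpha,j}$ $(\alpha<\omega_2,\ j=0,1,2)$ be vectors in $X$ equivalent to the unit vector basis of $\ell^1(\omega_2)$. Give $G=\{0,1,2\}^{\omega_2}$ the uniform product probability. Since $L^\infty(G)$ is an injective Banach space, there is a bounded operator $B:X\to L^\infty(G)$ sending $e_{\alpha,j}$ to the indicator of $\{r\in G\mid r_\alpha=j\}$.

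Let $\Theta$ consist of the triples $(\alpha,\beta,j)$ with $\alpha<\beta<\omega_2$ and $j\in\{0,1,2\}$. Let $\mathcal J$ be the ideal of its countable subsets. For $\theta=(\alpha,\beta,j)$, put

$$f(x,(\theta,s))=\operatorname{ess\,sup}\{(Bx)(r)\mid r_\alpha=j\text{ or }r_\beta=j\}.$$

The function $Bx$ has a representative depending on countably many coordinates. Unless both $\alpha$ and $\beta$ are among them, the displayed value is the essential supremum of $Bx$ on $G$. Thus $f(x,\cdot)$ is constant a. e., and $f$ is a uniformly Lipschitz sublinear integrand.

Every $z\in\partial f(0,(\theta,s))$ satisfies

$$\sum_{l=0}^2\langle z,e_{\lambda,l}\rangle=1\quad(\lambda<\omega_2),\qquad\langle z,e_{\alpha,j}+e_{\beta,j}\rangle\ge1.\tag{3, 4}$$

This follows by testing at $\pm\sum_le_{\lambda,l}$ and at $-e_{\alpha,j}-e_{\beta,j}$.

Suppose that $\zeta$ is a weak\* measurable selector. For each $\lambda$, there are a countable set $C_\lambda\subset\Theta$ and functions $g_{\lambda,l}$ with the following property: for $\theta\notin C_\lambda$ and almost every $s$,

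$$\zeta(\theta,s)\in\partial f(0,(\theta,s)),\qquad\langle\zeta(\theta,s),e_{\lambda,l}\rangle=g_{\lambda,l}(s)\quad(l=0,1,2).$$

Let $I_\lambda$ be the countable set of ordinals occurring in the triples of $C_\lambda$. Choose $\beta\in[\omega_1,\omega_2)$ outside $\bigcup_{\lambda<\omega_1}I_\lambda$, and then $\alpha<\omega_1$ outside $I_\beta$. None of the three triples $(\alpha,\beta,j)$ belongs to $C_\alpha\cup C_\beta$. By (3, 4), almost everywhere,

$$\sum_jg_{\alpha,j}=\sum_jg_{\beta,j}=1,\qquad g_{\alpha,j}+g_{\beta,j}\ge1\quad(j=0,1,2).$$

Adding the three inequalities gives $2\ge3$, a contradiction.

### § 3.3

The integrands of Theorems 3.1 and 3.3 have $D=X$ and satisfy (A) and (Q). Combining them with Theorem 2.1, we obtain necessary and sufficient conditions. Recall that a *Markushevich basis* is a set $\Gamma\subset X$ with dense span which has biorthogonal functionals separating the points of $X$.

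**THEOREM 3.4.** *Let $X$ have a Markushevich basis $\Gamma$. The following are equivalent.*

(i) *Formula* (I) *is valid for $(X,\mu)$ whenever $L^1(\mu)$ is separable.*

(ii) *All conclusions of Theorem 2.1 hold for integrands with* (Q) *whenever $L^1(\mu)$ is separable.*

(iii) *Every $z\in X^*$ is nonzero on at most $\aleph_1$ elements of $\Gamma$.*

PROOF. Proposition 1.4 (iii) and Theorem 2.1 show that (iii) implies (ii), and (ii) contains (i). The space $E(\Gamma)$ contains the biorthogonal functionals, so it is weak\* dense. If (iii) fails, it is therefore not weak\* closed, and Theorem 3.1 shows that (i) fails.

**THEOREM 3.5.** *Consider the assertion that* (I) *is valid for $(X,\mu)$ for every complete probability $\mu$.*

(i) *For $X=C[0,\kappa]$, with $\kappa$ an ordinal, it holds if and only if $\kappa<\omega_2$.*

(ii) *For $X=L^1(\nu)$, with $\nu$ any measure, it holds if and only if $X$ contains no isomorphic copy of $\ell^1(\omega_2)$.*

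(iii) *For $X=\ell^\infty$, it holds if and only if $2^{\aleph_0}=\aleph_1$.*

PROOF. (i). If $\kappa<\omega_2$, the density of $X$ is at most $\aleph_1$, and Theorem 2.1 applies. For any $\kappa$, the indicators of the intervals $[0,\alpha]$, $\alpha\le\kappa$, form a Markushevich basis. Its biorthogonal functionals are $\delta_\alpha-\delta_{\alpha+1}$ $(\alpha<\kappa)$ and $\delta_\kappa$. The functional $\delta_0$ is nonzero on the whole basis, so Theorem 3.4 gives the failure for $\kappa\ge\omega_2$.

(ii). The space $X$ is an $\ell^1$-sum of nonzero spaces $L^1(\nu_i)$ with $\nu_i$ finite. If it contains no copy of $\ell^1(\omega_2)$, there are at most $\aleph_1$ summands, and Proposition 1.4 (ii) and (iv) give (H). The converse is Theorem 3.3.

(iii). The space $\ell^\infty$ has density $2^{\aleph_0}$ and contains $\ell^1(2^{\aleph_0})$. Apply Proposition 1.4 (i) with Theorem 2.1, or Theorem 3.3.

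EXAMPLE. The preceding counterexamples use specially built probability spaces, and we did not claim that they are jointly measurable. On a larger Banach space, (I) fails even for Lebesgue measure and a jointly measurable Lipschitz integrand.

Let $\mathcal N$ be the set of Borel null subsets of $[0,1]$. Let $V$ be the disjoint union of $\mathcal N$ and the set of all maps $\varphi:\mathcal N\to[0,1]$. On $X=\ell^1(V)$, let $f(\cdot,t)$ be the supporting functional of

$$K(t)=\{z\in[0,1]^V\mid z_i+z_\varphi\ge1\text{ whenever }\varphi(i)=t\}.$$

Let $S$ be the countable support of $x$. If $t$ is not of the form $\varphi(i)$ with $i,\varphi\in S$, then every element of $[0,1]^S$, extended by the value $1$, belongs to $K(t)$. Thus $f(x,t)=\sum_vx_v^+$ for all but countably many $t$. Hence $F(x)=\sum_vx_v^+$ and $0\in\partial F(0)$.

Suppose that a selector $\zeta$ has integral $0$. For each $v\in V$, there is a null set $N_v$ outside which $\zeta(t)\in K(t)$ and $\zeta_v(t)=0$. Choose $\varphi$ such that $\varphi(i)\notin N_i\cup i$ for all $i\in\mathcal N$, and then choose $i\supset N_\varphi$. At $t=\varphi(i)$ we have $\zeta(t)\in K(t)$ and $\zeta_i(t)+\zeta_\varphi(t)=0$, which is impossible.

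It remains to check joint measurability. For each $n$, well-order a locally finite open cover of $X$ by nonempty sets of diameter less than $1/n$, and fix a point in each member. Let $\pi_n(x)$ be the point fixed in the first member containing $x$. The cells of this partition form a locally finite family of $F_\sigma$ sets, so every union of cells is Borel. Therefore every real function of $\pi_n(x)$ is Borel in $x$. Since $f(\pi_n(x),\cdot)$ is constant outside a countable set, we can write

$$f(\pi_n(x),t)=c(x)+\sum_jd_j(x)\,1_{\{t=t_j(x)\}}$$

with Borel functions $c,d_j,t_j$, where the points $t_j(x)$ are distinct. These functions are measurable for the product of the Borel $\sigma$-algebras, and they converge pointwise to $f$.
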